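\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}_n}

\begin{document}

\begin{center}
\large\bf The minimax rate for surface area estimation\\ when the sampling density is unknown
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $S\subset\R^d$ satisfy the inside and outside rolling conditions, and suppose that we observe $n$ iid points from an unknown density that is supported on $S$ and bounded from below there. Aaron, Cholaquidis and Fraiman estimated the surface area of $S$ at the rate $(\log n/n)^{2/(d+1)}$. We prove that the minimax rate in this model is exactly $(n\log n)^{-2/(d+1)}$.

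Two estimators are given. The first attains this rate by applying Steiner's formula to a union of balls, with each point weighted according to the number of balls that cover it. The second attains the exact minimax rate for boundaries of any H\"older smoothness $\beta>1$. Both allow the density to vanish at the boundary. If the density is also bounded from above, the minimax risk under the rolling conditions becomes $n^{-2/(d+1)}\exp(-\Theta(\sqrt{\log n}))$. The conjectured rate $n^{-(d+3)/(2d+2)}$ is therefore unattainable in both models.
\end{abstract}

\section{Introduction}

\subsection{On surface area estimation from an inside sample}

When points are observed both inside and outside a compact set $S\subset\R^d$, estimators of its surface area are given in \cite{CFR} and \cite{JY}, among others. We consider the case of a single sample $\X\subset S$. In the plane, it was treated in \cite{BH} for convex sets and in \cite{AR} under rolling conditions.

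In arbitrary dimension, Aaron, Cholaquidis and Fraiman \cite{ACF} analyse two estimators. The first combines Crofton's formula with the Devroye--Wise estimator \cite{DW}. Under the rolling conditions and a further regularity assumption, its error is $O(d_H(\X,S)^{1/2})$, where $d_H$ is the Hausdorff distance. A truncated version has error $O(d_H(\X,S))$ if lines meet $\partial S$ a bounded number of times. For an iid sample with a density bounded from below, these bounds give the rates $(\log n/n)^{1/(2d)}$ and $(\log n/n)^{1/d}$. Their second estimator is the surface area of the $\alpha$-convex hull. For $\mathcal C^2$ boundaries it has the rate
\begin{equation}\label{old}
(\log n/n)^{2/(d+1)}.
\end{equation}
They conjecture that the minimax rate is $n^{-(d+3)/(2d+2)}$, which is the rate for the volume under uniform sampling \cite{APR}.

Another approach fits Steiner's polynomial to the volumes of the parallel sets of the sample \cite{CP,HKS}. Its error is $O(d_H(\X,S))$, see \cite{CCM}. The same order is obtained in \cite{CC} by persistent homology, for a wide class of non-smooth sets. For arbitrary subsets $\X$ this order cannot be improved, as two concentric balls show. For iid samples with an unknown density bounded from below, \eqref{old} is, to our knowledge, the best rate available.

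\subsection{Roadmap}

We determine the minimax rate in the iid model of \cite{ACF}. It is
\[
(n\log n)^{-2/(d+1)},
\]
so the logarithm in \eqref{old} moves to the denominator. In particular, with no smoothness and no upper bound on the density, the surface area can be estimated faster than the set itself, for which the minimax rate in measure is $n^{-2/(d+1)}$ \cite{KT,MT}.

Section \ref{back} fixes the models. Section \ref{dwsec} gives an explicit estimator that attains this rate and requires only the rolling conditions. Section \ref{locsec} treats boundaries of smoothness $\beta>1$ and densities bounded from below by a multiple of $d(\cdot,\partial S)^\gamma$, for which the rate is
\[
(n\log n)^{-\min(\beta,\,2\beta-2)/(d-1+\beta+\beta\gamma)}.
\]
It also treats densities bounded on both sides. The lower bounds are in Section \ref{rates}, and the proofs are in the Appendix.

The gain of a factor $\log n$ in the sample size is well known for discrete distributions \cite{VV,OSW,WY}. From Wu and Yang's work on support size \cite{WY} we take two ideas: weighting counts by Chebyshev coefficients, and using priors with matching moments but different masses at zero. Moment matching goes back to \cite{LNS,CL}. We use a Fej\'er polynomial, which has also been used in support size testing (see the discussion in \cite{Wang}). Local polynomial fitting of a boundary \cite{KT} and the jackknife are classical. What is new here is the transfer of the logarithmic gain to a nonlinear functional of a boundary. For general $\beta$, this is done by reproducing, in expectation, an adaptive search at scales finer than the resolution of the sample.

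\section{Background}\label{back}

\subsection{Notations}

Throughout, $d\ge2$ and $m=d-1$. We write $\B(x,r)$ for the closed ball, $B(S,r)=\{z:d(z,S)\le r\}$ for the parallel set, $|\cdot|_d$ for volume and $|\cdot|_{d-1}$ for surface area. The sample $\X=\{X_1,\dots,X_n\}$ is iid with law $P$, whose density $f$ vanishes outside $S$. The Chebyshev polynomial of degree $k$ is $T_k$.

For $\beta>1$ put $\ell=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the maximum of the sup norms of the derivatives of $g$ of order at most $\ell$ and of the $(\beta-\ell)$-H\"older constants of those of order $\ell$.

The positive constants $c,C$ may change from line to line. They depend only on the parameters of the model and on fixed tuning constants, never on $S$, $f$ or $n$. All asymptotic statements are uniform in $(S,f)$.

\subsection{Restrictions on the shape and on the density}

All sets are non-empty, compact and contained in a fixed ball $\B(0,R_0)$.

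\begin{definition}
The class $\mathcal R_\alpha$ consists of the sets that satisfy the inside and outside $\alpha$-rolling conditions: for each $p\in\partial S$ there is a unit vector $\eta_p$ such that $\B(p-\alpha\eta_p,\alpha)\subset S$ and the interior of $\B(p+\alpha\eta_p,\alpha)$ does not meet $S$.
\end{definition}

\begin{definition}\label{holder}
Fix $\Lambda,\rho>0$. A set $S$ belongs to $\mathcal H_\beta$ if each $p\in\partial S$ is the origin of orthonormal coordinates $(x,y)\in\R^m\times\R$ in which
\[
S\cap\B(p,\rho)=\{y\le g(x)\}\cap\B(p,\rho),
\]
where $g:\R^m\to\R$ satisfies $g(0)=0$, $\nabla g(0)=0$ and $\|g\|_\beta\le\Lambda$.
\end{definition}

A set in $\mathcal R_\alpha$ has reach at least $\alpha$, and its boundary is a $\mathcal C^1$ hypersurface whose normal $\eta_p$ is $1/\alpha$-Lipschitz \cite{Wal}. Moreover, $\mathcal R_\alpha\subset\mathcal H_2$ for suitable $\Lambda$ and $\rho$. For this class we put $\beta=2$.

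We consider two assumptions on the density, with constants $0<f_0<f_1$ and $\gamma\ge0$:
\begin{itemize}
\item[(D1)] $f(z)\ge f_0\,d(z,\partial S)^\gamma$ on $S$;
\item[(D2)] $f_0\le f\le f_1$ on $S$. In this case we put $\gamma=0$.
\end{itemize}
The assumption made in \cite{ACF} is (D1) with $\gamma=0$. The rates will involve
\[
\kappa=\min(\beta,2\beta-2),\qquad \nu=m+\beta(1+\gamma),\qquad
b=b(f_0,f_1)=\log\frac{\sqrt{f_1}+\sqrt{f_0}}{\sqrt{f_1}-\sqrt{f_0}}.
\]
Note that $\cosh b=(f_1+f_0)/(f_1-f_0)$.

\begin{definition}
An estimator $\hat I_n$ \emph{attains the rate} $\eps_n$ on a model if there is a constant $C$ such that, for all large $n$,
\[
\sup_{S,f}\ \prob\big(\big|\hat I_n-|\partial S|_{d-1}\big|>C\eps_n\big)\le n^{-2}.
\]
\end{definition}

The error is then $O(\eps_n)$ almost surely, by the Borel--Cantelli lemma. All our rates exceed $1/n$, so the expected error of the estimator clipped to $[0,n]$ is also $O(\eps_n)$.

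\subsection{Steiner's formula}

If $S$ has reach at least $\alpha$, then $V(r)=|B(S,r)|_d$ is a polynomial of degree at most $d$ on $[0,\alpha)$ \cite[Theorem 5.6]{Fed}. For $S\in\mathcal R_\alpha$ it has the form
\begin{equation}\label{steiner}
V(r)=|S|_d+|\partial S|_{d-1}\,r+\cdots.
\end{equation}
Since $V$ is uniformly bounded on $[0,\alpha)$, so are its coefficients.

\subsection{Chebyshev weights}

For odd $L$, the function $q_L(u)=T_L(\sqrt u)^2/(L^2u)$ is a polynomial of degree $L-1$ with $q_L(0)=1$. Write $q_L(u)=\sum_kq_{L,k}u^k$ and define
\[
w_L(k)=\frac{k!\,q_{L,k}}{(4L)^k},\qquad \psi_L(\lambda)=e^{-\lambda}q_L\Big(\frac{\lambda}{4L}\Big).
\]
Thus $w_L(0)=1$ and $w_L(k)=0$ for $k\ge L$. If $N$ is Poisson with mean $\lambda$, then $\E w_L(N)=\psi_L(\lambda)$. Lemma \ref{weights} shows that
\begin{equation}\label{psi}
0\le\psi_L(\lambda)\le\min\Big(1,\frac4{L\lambda}\Big),\qquad |w_L(k)|\le6^L.
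\end{equation}
The mean of $\mathbf 1_{\{N=0\}}$ is small only when $\lambda\gg1$. The mean of $w_L(N)$ is already small when $\lambda\gg1/L$.

\section{Surface area estimation based on a weighted Devroye--Wise estimator}\label{dwsec}

\subsection{The estimator}

Let $N(z,r)$ be the number of observations in $\B(z,r)$, and put
\begin{equation}\label{Vhat}
\hat V(r)=\int_{\R^d}\big[1-w_L(N(z,r))\big]\,dz.
\end{equation}
For $L=1$ this is the volume of the Devroye--Wise set $\bigcup_i\B(X_i,r)$. For larger $L$, the points covered by fewer than $L$ balls are reweighted.

\begin{definition}
Let $r_i=i\alpha/(2d+2)$ for $i=1,\dots,d+1$. The estimator $\hat I_n$ is the coefficient of $r$ in the polynomial of degree at most $d$ that takes the value $\hat V(r_i)$ at each $r_i$.
\end{definition}

\subsection{Main result on the weighted estimator}

\begin{theorem}\label{th1}
Fix $0<a<(d-1)/(4(d+1+2\gamma))$, and let $L$ be the largest odd integer not exceeding $\max(1,a\log n)$. On $\mathcal R_\alpha$ and under \textup{(D1)}, the estimator $\hat I_n$ attains the rate
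\[
(n\log n)^{-2/(d+1+2\gamma)}.
\]
The other coefficients of \eqref{steiner} are estimated at the same rate.
\end{theorem}

The estimator uses only $\alpha$ and an upper bound for $\gamma$. Taking $\gamma=0$ gives the following improvement of \eqref{old}.

\begin{corollary}
Let $S\in\mathcal R_\alpha$, let $f$ be bounded from below on $S$ by a positive constant, and take $a=1/13$. Then, almost surely,
\[
\hat I_n=|\partial S|_{d-1}+O\big((n\log n)^{-2/(d+1)}\big).
\]
\end{corollary}

\begin{remark}
The integral \eqref{Vhat} may be computed by Monte Carlo, with $n^3$ uniform points in the bounding box of $B(\X,\alpha)$. The integrand is $O(\sqrt n)$, so by Hoeffding's inequality the extra error exceeds $n^{-3/4}$ with probability at most $2e^{-c\sqrt n}$. The rate is thus attained in polynomial time in every dimension.
\end{remark}

\section{The approach based on a local search}\label{locsec}

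\subsection{Main results for H\"older boundaries}

Steiner's formula may fail for $\beta<2$, and balls of fixed radius take no advantage of smoothness $\beta>2$. The second estimator covers both cases. It uses the parameters of the model.

\begin{theorem}\label{th2}
Let $\beta>1$. On $\mathcal H_\beta$ and under \textup{(D1)}, the estimator $\check I_n$ defined below attains the rate $(n\log n)^{-\kappa/\nu}$.
\end{theorem}

\begin{theorem}\label{th3}
Let $\beta>1$. On $\mathcal H_\beta$ and under \textup{(D2)}, the estimator $\check I_n$, with Step $4'$ in place of Step $4$, attains the rate
\[
n^{-\kappa/\nu}\exp\big(-a_*\sqrt{b\log n}\big),
\]
where $a_*>0$ depends only on $d$ and $\beta$.
\end{theorem}

\subsection{The algorithm}

Put $\sigma=\min(1,\beta-1)$, so that $\kappa=\beta-1+\sigma$, and put $\zeta=\sigma/(5\nu)$.

\paragraph{Step 1: charts.}
Take the constants $\tau,\tau_0$ from Lemma \ref{charts}. Fix a finite subset of $\mathcal H_\beta$ that is a $\tau_0/3$-net for $d_H$. For each $S'$ in the net, fix finitely many points $p_i\in\partial S'$ and smooth functions $\chi_i$, supported in $\B(p_i,\tau/2)$, whose sum is $1$ on $B(\partial S',\tau/4)$. Select the member $S'$ that is nearest to $\X$.

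Suppose that $d_H(S,S')\le\tau_0$. Use the coordinates of $S'$ at $p_i$, and let $D=[-4\tau,4\tau]^d$. Lemma \ref{charts} gives a function $g$ on $[-4\tau,4\tau]^m$ with
\begin{equation}\label{chart}
S\cap D=\{y\le g(x)\}\cap D,\qquad |g|\le\tau,\quad\|\nabla g\|\le1,\quad\|g\|_\beta\le C.
\end{equation}
It also shows that $|\partial S|_{d-1}$ is the sum over $i$ of the quantities
\[
\Gamma(g)=\int_{[-\tau,\tau]^m}F(x,g(x),\nabla g(x))\,dx,\qquad F(x,y,v)=\chi_i(x,y)\sqrt{1+\|v\|^2}.
\]
The remaining steps estimate one of these terms.

\paragraph{Step 2: one round of the search.}
Fix $x\in[-2\tau,2\tau]^m$. Let $Q_s=x+[-s,s]^m$, and let $\Pi_s$ be the orthogonal projection of $L^2(Q_s)$ onto the polynomials of degree at most $\ell$. Take the integers $A,k_0$ from Lemma \ref{round}.

A \emph{round at scale} $s\le\tau/2$ updates a polynomial $\pi$ of degree at most $\ell$ as follows. Cut $Q_s$ into $A^m$ equal cubes. For each of these cubes $U$ and each integer $|k|\le k_0$, \emph{query} the region
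\[
R=\{(u,y)\in D:\ u\in U,\ y>\pi(u)+ks^\beta\}.
\]
There are $K=A^m(2k_0+1)$ queries, and each receives the answer ``empty'' or ``occupied''. Let $v$ be the function equal on $U$ to $ks^\beta$, where $k$ is the largest index declared occupied, or $k=-k_0$ if there is none. The output of the round is $\pi+\Pi_sv$.

\paragraph{Step 3: the pilot.}
Split the sample into two \emph{quarters} of size $n'=\lfloor n/4\rfloor$ and a \emph{pilot sample} formed by the other points. Put
\[
J=\lceil2\log_2\log n\rceil,\qquad H=2^J(n\log n)^{-1/\nu}.
\]
Starting from $\pi=0$, run rounds at the scales $2^jH\le\tau/2$, $j\ge0$, in decreasing order. Declare a region occupied if it contains a pilot point. Call the result $\pi_x$.

\paragraph{Step 4: the height under (D1).}
Put $h=2^{-J}H$. Starting from $\pi_x$, consider $J$ further rounds at the scales $s_j=2^jh$, $j=J-1,\dots,0$. Each possible list $\omega$ of $KJ$ answers determines the regions queried and a final polynomial $\pi_{x,\omega}$.

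Take one quarter of the sample. To each of the $K$ queries of round $j$, assign its own block of $n_j$ points of this quarter and a degree $L_j$, where
\[
n_j=\Big\lfloor\frac n{8K(j+1)^2}\Big\rfloor,\qquad
L_j=\text{the largest odd integer}\le\frac{\zeta\log n}{10K(j+1)^2}.
\]
The blocks are disjoint, and the assignment is the same for all $x$ and $\omega$. If the region of a query contains $N$ points of its block, give the answer ``empty'' the weight $w_{L_j}(N)$ and the answer ``occupied'' the weight $1-w_{L_j}(N)$. Let $W_x(\omega)$ be the product of the weights of the answers in $\omega$, and define
\[
Y(x)=\sum_\omega W_x(\omega)\,\pi_{x,\omega}(x).
\]

\paragraph{Step $4'$: the height under (D2).}
Put $k=\lfloor\sqrt{\zeta\log n/(2db)}\rfloor$, $\delta=e^{-bk}$ and $h=\delta^{1/\beta}H$. Let
\[
\phi(u)=\frac1{\cosh(kb)}\,T_k\Big(\frac{f_1+f_0-2u}{f_1-f_0}\Big)=\sum_i\phi_iu^i.
\]
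The regions $R_t=\{(u,y):u\in Q_{\delta H},\ 0<y-\pi_x(u)-t\le h^\beta\}$ all have volume $v_0=2^m\delta^dH^\nu$. Let $N_t$ be the number of points of one quarter in $R_t$, and let $w^*(i)=i!\,\phi_i(n'v_0)^{-i}$, which is zero for $i>k$. Define
\[
Y(x)=\pi_x(x)+AH^\beta-\int_{-AH^\beta}^{AH^\beta}w^*(N_t)\,dt.
\]

\paragraph{Step 5: smoothing and jackknife.}
The two quarters give two versions $Y_1,Y_2$ of $Y$. Fix a smooth kernel $\Phi$ supported in $[-1,1]^m$, with integral $1$ and vanishing moments of orders $1,\dots,\ell$. Let $\Phi_h=h^{-m}\Phi(\cdot/h)$ and $\hat g_j=Y_j*\Phi_h$ on $[-\tau,\tau]^m$. Estimate $\Gamma(g)$ by
\[
\hat\Gamma=2\,\Gamma\Big(\frac{\hat g_1+\hat g_2}2\Big)-\frac{\Gamma(\hat g_1)+\Gamma(\hat g_2)}2.
\]
The estimator $\check I_n$ is the sum of these estimates over the charts.

\section{Lower bounds and discussion of the rates}\label{rates}

A lower bound needs a model with some room in it. For instance, if $\gamma=0$ and $f_0|\B(0,\alpha)|_d=1$, the only admissible sets in $\mathcal R_\alpha$ are balls of radius $\alpha$.

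\begin{definition}
A model is \emph{non-degenerate} if there is $r_0>0$ with the following properties.
\begin{enumerate}
\item The class contains $\{t\theta:\|\theta\|=1,\ 0\le t\le r_0+u(\theta)\}$ for every smooth $u\ge0$ on the unit sphere with sufficiently small $\beta$-H\"older norm.
\item The number $\bar f=1/|\B(0,r_0)|_d$ satisfies $f_0r_0^\gamma<\bar f$ under (D1), and $f_0<\bar f<f_1$ under (D2).
\end{enumerate}
\end{definition}

For $\mathcal R_\alpha$, the first property holds whenever $\alpha<r_0<R_0$. Indeed, the perturbed balls are convex with principal curvatures below $1/\alpha$, so Blaschke's rolling theorem applies. For $\mathcal H_\beta$, it holds when $r_0<R_0$, $\rho$ is small and $\Lambda$ is large.

\begin{theorem}\label{th4}
Consider a non-degenerate model with class $\mathcal R_\alpha$ or $\mathcal H_\beta$. Put
\[
\eps_n=c\,(n\log n)^{-\kappa/\nu}\ \text{ under \textup{(D1)}},\qquad
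\eps_n=n^{-\kappa/\nu}e^{-2\sqrt{b\log n}}\ \text{ under \textup{(D2)}},
\]
with $c>0$ small enough. Then, the infimum being over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\hat I}\ \sup_{S,f}\ \prob\big(\big|\hat I-|\partial S|_{d-1}\big|\ge\eps_n\big)\ge\frac12.
\]
This remains true if the supremum is restricted to sets with $\mathcal C^\infty$ boundary.
\end{theorem}

\begin{corollary}
In a non-degenerate model, let $\mathfrak R_n=\inf_{\hat I}\sup_{S,f}\E\big|\hat I-|\partial S|_{d-1}\big|$. Under \textup{(D1)},
\[
\mathfrak R_n\asymp(n\log n)^{-\kappa/\nu}.
\]
Under \textup{(D2)}, for all large $n$,
\[
c\,e^{-2\sqrt{b\log n}}\le n^{\kappa/\nu}\,\mathfrak R_n\le C\,e^{-a_*\sqrt{b\log n}}.
\]
For $\mathcal R_\alpha$ and $\gamma=0$, the exponent is $\kappa/\nu=2/(d+1)$.
\end{corollary}

Thus the power of $n$ in \eqref{old} is optimal, while the bound itself is too large by the factor $(\log n)^{4/(d+1)}$. An upper bound on the density gains more than any power of $\log n$, but less than any power of $n$. The rate conjectured in \cite{ACF} is out of reach even if $f_1/f_0$ is a constant arbitrarily close to $1$.

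These results have three limitations. Under (D2), the constant in front of $\sqrt{b\log n}$ is only shown to lie in $[a_*,2]$. The lower bounds do not cover samples known to be exactly uniform. Finally, the tuning constants are conservative, and we make no claim about moderate sample sizes.

\section{Appendix}

\subsection*{Sketch of the proofs}

With $L$ a small multiple of $\log n$, the weights $w_L$ reduce the bias as if there were $nL$ observations. They also multiply the fluctuations by a small power of $n$. This loss is absorbed by averaging along the boundary, which has about $n^{m/\nu}$ nearly independent pieces. For the lower bounds we attach bumps to a ball, and we randomize their masses so that the sample does not reveal how many bumps are missing. Throughout the Appendix, $n$ is large.

\subsection{Some useful lemmas}

\begin{lemma}\label{weights}
The bounds \eqref{psi} hold for every odd $L$.
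\end{lemma}

\begin{proof}
Put $u=\lambda/(4L)$, so that $1/(L^2u)=4/(L\lambda)$. Clearly $q_L(u)\ge0$. If $u=\sin^2\theta\le1$, then $q_L(u)=\sin^2(L\theta)/(L\sin\theta)^2\le\min(1,1/(L^2u))$. If $u>1$, then $T_L(\sqrt u)\le(2\sqrt u)^L$. Hence $e^{-\lambda}T_L(\sqrt u)^2\le(4ue^{-4u})^L\le1$, and $\psi_L(\lambda)\le1/(L^2u)\le1$.

The recurrence $T_{j+1}(t)=2tT_j(t)-T_{j-1}(t)$ shows that the absolute values of the coefficients of $T_L$ sum to at most $(1+\sqrt2)^L$. So $|q_{L,k}|\le6^L$. Finally, $k!\le(4L)^k$ for $k<L$.
\end{proof}

Suppose that a statistic uses $q$ disjoint blocks of the sample, of sizes $n_1,\dots,n_q$. We write $\tilde\prob$ and $\tilde\E$ when these blocks are replaced by independent Poisson processes of intensities $n_1f,\dots,n_qf$.

\begin{lemma}\label{conc}
Let $(Z_i)$ be a finite family of statistics, indexed by points of $\mathbb Z^p$ with $p\le d$, such that $|Z_i|\le z_i$ for all configurations of the blocks in $S$. Suppose that $Z_i$ depends only on the restrictions of the blocks to a set $E_i$, and that $E_i\cap E_j=\emptyset$ when $\|i-j\|_\infty\ge4$. Then, for $t>0$,
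\[
\prob\Big(\Big|\sum_i(Z_i-\tilde\E Z_i)\Big|>t\Big)\le C(e\sqrt n)^q\exp\Big(-\frac{ct^2}{\sum_iz_i^2}\Big).
\]
\end{lemma}

\begin{proof}
Under $\tilde\prob$, the $Z_i$ in one residue class modulo $4$ are independent. Hoeffding's inequality in each of the $4^p$ classes gives the bound for $\tilde\prob$, without the factor $(e\sqrt n)^q$. The iid law is $\tilde\prob$ conditioned on the block sizes being $n_1,\dots,n_q$. This event has probability at least $(e\sqrt n)^{-q}$, because $e^{-k}k^k/k!\ge1/(e\sqrt k)$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Here $\nu=d+1+2\gamma$. Fix $r\in\{r_1,\dots,r_{d+1}\}$, so that $r\le\alpha/2$.

\begin{lemma}\label{lens}
Let $S\in\mathcal R_\alpha$ and assume \textup{(D1)}. If $z\in S$, then $P(\B(z,r))\ge c$. If $d(z,S)=r-t$ with $0<t<r$, and $p$ is the projection of $z$ onto $S$, then
\[
S\cap\B(z,r)\subset\B(p,\sqrt{2\alpha t})\qquad\text{and}\qquad P(\B(z,r))\ge ct^{\nu/2}.
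\]
\end{lemma}

\begin{proof}
Let $z\in S$. If $d(z,\partial S)\ge r/2$, consider the ball $\B(z,r/8)$. Otherwise consider $\B(p-r\eta_p/4,r/8)$, where $p$ is a boundary point nearest to $z$. In both cases the ball lies in $S\cap\B(z,r)$, at distance at least $r/8$ from $\partial S$. This proves the first claim.

In the second case, $z=p+(r-t)\eta_p$. If $p+v\in S\cap\B(z,r)$, the outer ball at $p$ gives $\langle v,\eta_p\rangle\le\|v\|^2/(2\alpha)$. Therefore
\[
r^2\ge\|v\|^2-2(r-t)\langle v,\eta_p\rangle+(r-t)^2\ge\tfrac12\|v\|^2+(r-t)^2,
\]
and $\|v\|^2\le4rt\le2\alpha t$. Next, consider the cylinder
\[
\{p+v-s\eta_p:\ v\perp\eta_p,\ \|v\|^2\le rt/8,\ t/4\le s\le t/2\}.
\]
It lies in $\B(z,r)$, because $rt/8+(r-t/2)^2\le r^2$. It lies in $\B(p-\alpha\eta_p,\alpha-t/8)$, because $rt/8+(\alpha-t/4)^2\le(\alpha-t/8)^2$. Thus $f\ge f_0(t/8)^\gamma$ on it, and its mass is at least $ct^{m/2+1+\gamma}=ct^{\nu/2}$.
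\end{proof}

Put $\eps_n=(n\log n)^{-2/\nu}$. Interpolation at fixed nodes is a fixed linear map, so it suffices to show that $|\hat V(r)-V(r)|\le C\eps_n$ with probability $1-o(n^{-2})$. Since $w_L(0)=1$,
\[
V(r)-\hat V(r)=\int_{B(S,r)}w_L(N(z,r))\,dz,
\]
and $|w_L|\le6^L\le n^{2a}$. Let $t_0=(n^{-1}\log^2n)^{2/\nu}$. Up to a null set, $B(S,r)$ is the union of
\[
G=\{z:r-t_0\le d(z,S)<r\}\qquad\text{and}\qquad G'=\{z:d(z,S)<r-t_0\}.
\]

For $z\in G'$, the count $N(z,r)$ is binomial with mean at least $c\log^2n$. Chernoff's bound gives $\prob(N(z,r)<L)\le e^{-c\log^2n}$. By Markov's inequality, the integral over $G'$ is at most $\eps_n$ in absolute value, with probability $1-o(n^{-2})$.

For $G$, we use \eqref{psi}, Lemma \ref{lens} and the bound $V'\le C$. Since $\nu/2>1$,
\[
0\le\tilde\E\int_Gw_L(N(z,r))\,dz\le C\int_0^\infty\min\Big(1,\frac{C}{Ln\,t^{\nu/2}}\Big)dt\le C(nL)^{-2/\nu}\le C\eps_n.
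\]

It remains to control the fluctuations on $G$. Tile $\R^d$ by cubes of side $\sqrt{2\alpha t_0}$. Let $G_i$ be the set of $z\in G$ whose projection lies in the $i$th cube, and let $Z_i=\int_{G_i}w_L(N(z,r))\,dz$. By Lemma \ref{lens}, $Z_i$ depends only on the points in the concentric cube three times as large.

The part of $\partial S$ in one cube lies in a Lipschitz graph over a ball of radius $C\sqrt{t_0}$, and the map $(p,t)\mapsto p+(r-t)\eta_p$ is Lipschitz. Hence $|G_i|_d\le Ct_0^{1+m/2}$. Also $\sum_i|G_i|_d\le Ct_0$. We may therefore apply Lemma \ref{conc} with $q=1$ and $\sum z_i^2\le Cn^{4a}t_0^{2+m/2}$. It gives
\[
\prob\Big(\Big|\sum_i(Z_i-\tilde\E Z_i)\Big|>\eps_n\Big)\le C\sqrt n\,\exp\big(-n^{m/\nu-4a-o(1)}\big).
\]
Since $4a<m/\nu$, this is $o(n^{-2})$. \qed

\subsection{Proofs of Theorems \ref{th2} and \ref{th3}}

\subsubsection{The charts and the pilot}

\begin{lemma}\label{charts}
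There are $\tau\in(0,1]$ and $\tau_0>0$ with the following property. If $S,S'\in\mathcal H_\beta$ and $d_H(S,S')\le\tau_0$, then $\partial S\subset B(\partial S',\tau/4)$, and \eqref{chart} holds in the coordinates of $S'$ at any $p\in\partial S'$.
\end{lemma}

\begin{proof}
Fix a small $\iota\in(0,1/12)$, depending only on $d$. Choose $\tau\le\min(1,\rho/(20d))$ so that all functions in Definition \ref{holder} have gradient at most $\iota/(20d)$ on $\{\|x\|\le20d\tau\}$. Put $\tau_0=\iota\tau$. Within distance $20d\tau$ of a boundary point $p$ with outer normal $\eta$, any set of the class then lies between the two half-spaces $\{z:\langle z-p,\eta\rangle\le\pm\tau_0\}$.

Let $p\in\partial S'$, with normal $\eta$. The point $p+3\tau_0\eta$ is at distance at least $2\tau_0$ from $S'$, so it is not in $S$. On the other hand, $S$ meets $\B(p,\tau_0)$. Thus there is $p_1\in\partial S\cap\B(p,3\tau_0)$. Exchanging $S$ and $S'$ proves the first claim.

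Let $\eta_1$ be the normal of $S$ at $p_1$. If $v$ is a unit vector with $\langle v,\eta\rangle\le-\iota$, then $p+\tau v\in S'\subset B(S,\tau_0)$, and so $\langle v,\eta_1\rangle\le5\iota$. If $\|\eta_1-\eta\|>10\iota$, the vector $v=(\eta_1-\eta)/\|\eta_1-\eta\|$ contradicts this. Hence $\|\eta_1-\eta\|\le10\iota$.

The graph representation of $S$ at $p_1$ now gives $S\cap D=\{\Psi\le0\}\cap D$, where $\Psi(p_1)=0$ and, on $D$, $\|\Psi\|_\beta\le C$ and $\|\nabla\Psi-\eta\|\le11\iota$. For small $\iota$, each vertical segment of $D$ therefore contains exactly one zero of $\Psi$, at a height in $[-\tau,\tau]$. The implicit function theorem gives \eqref{chart}.
\end{proof}

From now on we work in a fixed chart satisfying \eqref{chart}. Write $|\cdot|_{Q_s}$ for the sup norm on $Q_s$, and $g_x$ for the Taylor polynomial of $g$ of degree $\ell$ at $x$. Then $g_x(x)=g(x)$ and $|g-g_x|_{Q_s}\le C_0s^\beta$. For a cube $U\subset[-3\tau,3\tau]^m$ and $s\le\tau$, define the layer
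\[
\Sigma(U,s)=\{(u,y):u\in U,\ g(u)-s^\beta<y\le g(u)\}.
\]
A point $(u,y)$ of this layer is at distance at least $(g(u)-y)/2$ from $\partial S$. Hence
\begin{equation}\label{mass}
P(\Sigma(U,s))\ge c\,|U|_m\,s^{\beta(1+\gamma)}.
\end{equation}
The answer to a query $R$ over the cube $U$ is called \emph{wrong} in two cases: it is ``occupied'' and $R\cap S=\emptyset$, or it is ``empty'' and $R\supset\Sigma(U,s)$.

\begin{lemma}\label{round}
The integers $A$ and $k_0$ can be chosen so that a round with input $\pi$ and output $\pi'$ has the following properties.
\begin{enumerate}
\item Whatever the answers, $|\pi'-\pi|_{Q_s}\le Cs^\beta$.
\item If $|\pi-g_x|_{Q_{2s}}\le A(2s)^\beta$ and no answer is wrong, then $|\pi'-g_x|_{Q_s}\le As^\beta$.
\item If $s\ge\tau/4$, then $|g_x|_{Q_{2s}}\le A(2s)^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, the norm $C_1$ of $\Pi_s$ on $L^\infty(Q_s)$ does not depend on $s$. The first claim follows from $|v|\le k_0s^\beta$. The third holds for all large $A$.

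For the second, take $k_0\ge C_0+2^\beta A+2$. The index $k=\lfloor s^{-\beta}\min_U(g-\pi)\rfloor-1$ then satisfies $|k|\le k_0$. Its region contains $\Sigma(U,s)$, so it is declared occupied. A region with $ks^\beta\ge\max_U(g-\pi)$ does not meet $S$, so it is declared empty. Consequently
\[
\min_U(g-\pi)-2s^\beta\le v\le\max_U(g-\pi)\quad\text{on }U.
\]
By equivalence of norms on polynomials, the gradient of $g_x-\pi$ on $Q_s$ is at most a constant times $As^{\beta-1}$. Since $U$ has side $2s/A$, the oscillation of $g_x-\pi$ on $U$ is at most $C_2s^\beta$, where $C_2$ does not depend on $A$. Therefore
\[
|\pi'-g_x|_{Q_s}=\big|\Pi_s\big(v-(g_x-\pi)\big)\big|_{Q_s}\le C_1(C_0+C_2+2)s^\beta.
\]
It suffices to take $A\ge C_1(C_0+C_2+2)$.
\end{proof}

\begin{lemma}\label{pilot}
With probability $1-o(n^{-2})$,
\begin{equation}\label{good}
|\pi_x-g_x|_{Q_H}\le AH^\beta\quad\text{for all }x\in[-2\tau,2\tau]^m.
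\end{equation}
\end{lemma}

\begin{proof}
Consider the cubes $U'\subset[-3\tau,3\tau]^m$ of a fixed grid of mesh $H/A$. There are $O(n)$ of them, and $nH^\nu\ge\log^2n$. By \eqref{mass}, all the layers $\Sigma(U',H)$ contain a pilot point, except with probability $Cne^{-c\log^2n}$. Every cube used in Step 3 has side at least $2H/A$, so its layer contains one of these layers. No answer is then wrong, and Lemma \ref{round} gives \eqref{good} by induction.
\end{proof}

\subsubsection{The heights}

We condition on a pilot sample satisfying \eqref{good}. The symbol $\tilde\E$ now refers to the Poisson version of the blocks in the two quarters. In Step $4'$, each quarter is a single block. In both Steps $4$ and $4'$ we have $h\le H$, and both $h$ and $H$ are of the form $n^{-1/\nu+o(1)}$.

\begin{lemma}\label{height}
In both cases, $Y(x)$ depends only on the points in $Q_H\times\R$, and
\[
|\tilde\E Y(x)-g(x)|\le Ch^\beta,\qquad|Y(x)-g(x)|\le n^\zeta h^\beta.
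\]
The second bound holds for all configurations of the blocks.
\end{lemma}

\begin{proof}
The first assertion is clear from the construction.

\emph{Step $4$.} The two weights of a query sum to $1$, and their absolute values sum to at most $1+2\cdot6^{L_j}\le13^{L_j}$. Summing over the answers, from the last to the first, gives
\[
\sum_\omega W_x(\omega)=1,\qquad\sum_\omega|W_x(\omega)|\le13^{K\sum_jL_j}\le n^{\zeta/2}.
\]
By \eqref{good} and Lemma \ref{round}(1), $|\pi_{x,\omega}(x)-g(x)|\le CH^\beta$ for every $\omega$. This proves the second bound.

For fixed $\omega$, the regions are deterministic and the factors of $W_x(\omega)$ use independent blocks. Hence $\tilde\E W_x(\omega)$ is a product of factors $\psi_{L_j}(n_jP(R))$ and $1-\psi_{L_j}(n_jP(R))$. These lie in $[0,1]$ by \eqref{psi}. It follows that $\tilde\E Y(x)$ is the mean value of $\pi_{x,\omega}(x)$ in an ordinary randomized search, in which a region $R$ of round $j$ is declared empty with conditional probability $\psi_{L_j}(n_jP(R))$.

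In this search, a region that does not meet $S$ is always declared empty. By \eqref{psi} and \eqref{mass}, round $j$ therefore contains a wrong answer with probability at most
\[
\frac{C}{L_jn_js_j^\nu}\le C(j+1)^42^{-j\nu}.
\]
If no answer is wrong, the final error at $x$ is at most $Ah^\beta$. If the first wrong answer occurs in round $j$, the input of that round has error at most $A(2s_j)^\beta$ at $x$. This round and the later ones change the value at $x$ by at most $C\sum_{i\le j}s_i^\beta\le Cs_j^\beta$. Since $\nu\ge\beta+1$, we obtain
\[
|\tilde\E Y(x)-g(x)|\le Ah^\beta+Ch^\beta\sum_{j\ge0}(j+1)^42^{-j(\nu-\beta)}\le Ch^\beta.
\]

\emph{Step $4'$.} Put $t^*=g(x)-\pi_x(x)$. Then $|t^*|\le AH^\beta$ and
\[
g(x)-Y(x)=\int_{-AH^\beta}^{AH^\beta}\big(w^*(N_t)-\mathbf 1_{\{t>t^*\}}\big)\,dt.
\]
We have $|\phi_i|\le C^k$ and $n'v_0\ge\delta^d$. Hence
\[
|w^*|\le(Ck\delta^{-d})^k=\exp\big(dbk^2+O(k\log k)\big)\le n^{\zeta/2+o(1)},
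\]
which gives the second bound.

Let $u_t=P(R_t)/v_0\in[0,f_1]$. Then $\tilde\E w^*(N_t)=e^{-n'v_0u_t}\phi(u_t)$. Moreover, $\phi(0)=1$, $|\phi|\le1$ on $[0,f_1]$, and $|\phi|\le2\delta$ on $[f_0,f_1]$. By \eqref{good}, the gradient of $g_x-\pi_x$ on $Q_H$ is $O(H^{\beta-1})$. Thus, on $Q_{\delta H}$,
\[
|g-\pi_x-t^*|\le C_0(\delta H)^\beta+C\delta H^\beta\le Ch^\beta.
\]
For $t>t^*+Ch^\beta$, the region $R_t$ does not meet $S$, and the integrand vanishes. For $t<t^*-Ch^\beta$, it lies in $S$, and the mean of the integrand is at most $2\delta$ in absolute value. For the remaining $t$, this mean is at most $2$ in absolute value. The bias is therefore at most $C(\delta H^\beta+h^\beta)\le Ch^\beta$.
\end{proof}

\subsubsection{From heights to area}

\begin{lemma}\label{area}
Given a pilot sample satisfying \eqref{good}, we have $|\hat\Gamma-\Gamma(g)|\le Ch^\kappa$ with probability $1-o(n^{-2})$.
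\end{lemma}

\begin{proof}
Let $u_j=\hat g_j-g=(Y_j-g)*\Phi_h+(g*\Phi_h-g)$ for $j=1,2$. The last term is $O(h^\beta)$ and its gradient is $O(h^{\beta-1})$. By Lemma \ref{height}, on $[-\tau,\tau]^m$,
\begin{equation}\label{u}
|\tilde\E u_j|+h\|\tilde\E\nabla u_j\|\le Ch^\beta,\qquad|u_j|+h\|\nabla u_j\|\le Cn^\zeta h^\beta.
\end{equation}
Put $U_j=(u_j,\nabla u_j)$ and $\bar u=(u_1+u_2)/2$. Expand $F$ to second order in $(y,v)$ around $(x,g(x),\nabla g(x))$. The terms quadratic in $U_1$ alone, or in $U_2$ alone, cancel in $\hat\Gamma$. This leaves
\[
\hat\Gamma-\Gamma(g)=\int\Big(F_y\bar u+\langle\xi,\nabla\bar u\rangle+\tfrac12D^2F[U_1,U_2]\Big)dx+O\big(n^{3\zeta}h^{3\beta-3}\big),
\]
where $\xi(x)=\nabla_vF(x,g(x),\nabla g(x))$. The remainder is $o(h^\kappa)$, because $\kappa\le2\beta-2$ and $3\zeta<(\beta-1)/\nu$.

The field $\xi$ is $\sigma$-H\"older and is supported in $\{\|x\|\le\tau/2\}$. So $\xi_h=\xi*\Phi_h$ satisfies $\|\xi-\xi_h\|\le Ch^\sigma$ and $|\operatorname{div}\xi_h|\le Ch^{\sigma-1}$. After an integration by parts, the integral above equals $\int Z(x)\,dx$, where
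\[
Z=(F_y-\operatorname{div}\xi_h)\,\bar u+\langle\xi-\xi_h,\nabla\bar u\rangle+\tfrac12D^2F[U_1,U_2].
\]
Recall that $\kappa=\beta-1+\sigma$. The bounds \eqref{u} and the independence of $U_1$ and $U_2$ give
\[
|\tilde\E Z(x)|\le Ch^\kappa,\qquad|Z(x)|\le Cn^{2\zeta}h^\kappa.
\]

The variable $Z(x)$ depends only on the points in $(x+[-2H,2H]^m)\times\R$. Tile $\R^m$ by cubes of side $2H$, and let $Z_i$ be the integral of $Z$ over the $i$th cube. Apply Lemma \ref{conc} with $t=h^\kappa$, $q\le2KJ$ and $\sum z_i^2\le CH^mn^{4\zeta}h^{2\kappa}$. The exceptional probability is at most
\[
n^{O(\log\log n)}\exp\big(-n^{m/\nu-4\zeta-o(1)}\big).
\]
This is $o(n^{-2})$, since $4\zeta<1/\nu$.
\end{proof}

\subsubsection{Conclusion of the proofs}

A ball of fixed radius centred in $S$ contains a ball of comparable radius included in $S$, and so has mass at least $c$. A covering argument gives $d_H(\X,S)\le\tau_0/3$ with probability at least $1-Ce^{-cn}$. On this event the selected set satisfies $d_H(\X,S')\le2\tau_0/3$, and hence $d_H(S,S')\le\tau_0$.

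Apply Lemmas \ref{pilot} and \ref{area} to every chart of every member of the net within distance $\tau_0$ of $S$. This family of charts is deterministic and of bounded size. A union bound gives $\big|\check I_n-|\partial S|_{d-1}\big|\le Ch^\kappa$ with probability $1-o(n^{-2})$.

In Step 4 we have $h^\kappa=(n\log n)^{-\kappa/\nu}$, which proves Theorem \ref{th2}. In Step $4'$,
\[
h^\kappa=\delta^{\kappa/\beta}H^\kappa=n^{-\kappa/\nu}\exp\Big(-\frac\kappa\beta\sqrt{\frac{\zeta b\log n}{2d}}+O(\log\log n)\Big).
\]
This proves Theorem \ref{th3}, with $a_*=\frac\kappa{2\beta}\sqrt{\zeta/(2d)}$. \qed

\subsection{Proof of Theorem \ref{th4}}

The following lemma is a variant of the construction of priors in \cite{WY}.

\begin{lemma}\label{priors}
Let $0<\lambda_-<\lambda_+$, $k\ge1$ and $b'=b(\lambda_-,\lambda_+)$. There are probability measures $\mu_0,\mu_1$ on $\{0\}\cup[\lambda_-,\lambda_+]$, with the same moments up to order $k$, such that $\mu_1(\{0\})=0$ and $\mu_0(\{0\})\ge e^{-kb'}$.
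\end{lemma}

\begin{proof}
The polynomial $T(t)=T_k\big((\lambda_++\lambda_--2t)/(\lambda_+-\lambda_-)\big)$ takes the values $(-1)^i$ at points $\lambda_-=t_0<\dots<t_k=\lambda_+$. Let $l_i=\prod_{j\ne i}t_j/(t_j-t_i)$. By Lagrange interpolation, the signed measure $\delta_0-\sum_il_i\delta_{t_i}$ annihilates all polynomials of degree at most $k$. Since $l_i$ has sign $(-1)^i$, we get $\sum_i|l_i|=T(0)=\cosh(kb')$. The positive and negative parts of the measure therefore both have mass $(1+\cosh(kb'))/2\le e^{kb'}$. Normalizing them gives $\mu_0$ and $\mu_1$.
\end{proof}

The parameters $h,k,\lambda_\pm$ are chosen at the end of the proof. They will satisfy $h=n^{-1/\nu+o(1)}$ and $\lambda_+\le\log n$, and $p=\mu_0(\{0\})$ will be at least $n^{-o(1)}$.

\paragraph{The sets.}
Take $M\asymp h^{-m}$ unit vectors $\theta_i$ at mutual distances at least $3h$. Fix a smooth $\varphi:\R\to[0,1]$ with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. Define the bumps
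\[
u_i(\theta)=c_0h^\beta\varphi\big(\|\theta-\theta_i\|^2/h^2\big),\qquad E_i=\{t\theta:\|\theta\|=1,\ r_0<t\le r_0+u_i(\theta)\}.
\]
Any sum of distinct $u_i$ has $\beta$-H\"older norm at most $Cc_0$. For a small fixed $c_0\le1$, the union of $\B(0,r_0)$ with any family of bumps therefore belongs to the class, and it has a smooth boundary.

The bumps are congruent, with volume $v\asymp h^{m+\beta}$. Each of them increases the surface area by the same amount,
\begin{align*}
\Delta&=\int\Big((r_0+u_i)^{m-1}\sqrt{(r_0+u_i)^2+\|\nabla u_i\|^2}-r_0^m\Big)d\theta\\
&\ge c\int\big(u_i+\|\nabla u_i\|^2\big)\,d\theta\ \ge\ ch^{m+\kappa},
\end{align*}
where $d\theta$ is the surface measure of the unit sphere. For $\lambda\in(\{0\}\cup[\lambda_-,\lambda_+])^M$, let $S_\lambda$ be the union of the ball with those $E_i$ for which $\lambda_i>0$.

\paragraph{The densities.}
Under (D2), put $f_-=f_0$ and $f_+=f_1$. Under (D1), fix numbers with $f_0r_0^\gamma<f_-<\bar f<f_+$. Since $M\lambda_+/n\to0$, we can choose disjoint sets $E_1',\dots,E_M'\subset\B(0,r_0)$, each of volume $\lambda_+/(n(f_+-f_-))$. Define
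\[
f_\lambda=\frac{\lambda_i}{nv}\ \text{ on }E_i,\qquad f_\lambda=f_+-(f_+-f_-)\frac{\lambda_i}{\lambda_+}\ \text{ on }E_i'.
\]
Whatever $\lambda$ is, the mass of $E_i\cup E_i'$ is $C_*\lambda_+/n$, where $C_*=f_+/(f_+-f_-)$. On the rest of the ball, let $f_\lambda$ be the constant that makes the total mass $1$, and let $f_\lambda=0$ elsewhere. This constant does not depend on $\lambda$ and tends to $\bar f$.

Thus $f_-\le f_\lambda\le f_+$ on the ball. Since $d(\cdot,\partial S_\lambda)\le r_0+h^\beta$ there, the assumption on the density holds on the ball. We check it on the bumps below.

\paragraph{The two mixtures.}
For $j=0,1$, draw $\lambda$ from $\mu_j^{\otimes M}$ and then draw $n$ points from $f_\lambda$. The value $f_\lambda(z)$ is affine in $\lambda_i$ for $z\in E_i\cup E_i'$, and it does not depend on $\lambda$ outside these sets. Suppose that no set $E_i\cup E_i'$ contains more than $k$ observations. The likelihood is then a polynomial of degree at most $k$ in each $\lambda_i$, so the two mixture densities are equal. The total variation distance between the mixtures is therefore at most
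\begin{equation}\label{tv}
M\binom nk\Big(\frac{C_*\lambda_+}n\Big)^k\le M\Big(\frac{eC_*\lambda_+}k\Big)^k.
\end{equation}

Under $\mu_1^{\otimes M}$, all bumps are present. Under $\mu_0^{\otimes M}$, at least $Mp/2$ of them are absent with probability $1-o(1)$, because $Mp\to\infty$. The areas then differ by at least $Mp\Delta/2$. Thresholding an estimator at the middle of this gap gives a test between the two mixtures. Hence, if \eqref{tv} tends to $0$, every estimator makes an error of at least
\begin{equation}\label{gap}
Mp\Delta/4\ge c\,p\,h^\kappa
\end{equation}
with probability at least $1/2-o(1)$, for some $\lambda$.

\paragraph{The parameters under (D1).}
Take
\[
k=\lceil\log n\rceil,\qquad\lambda_+=\frac k{e^2C_*},\qquad\lambda_-=\frac{\lambda_+}{k^2},\qquad h=c_1(n\log n)^{-1/\nu}.
\]
On a bump that is present, $d(\cdot,\partial S_\lambda)\le h^\beta$ and $f_\lambda\ge\lambda_-/(nv)\ge c\,c_1^{-\nu}h^{\beta\gamma}$. So (D1) holds if $c_1$ is small enough. The bound \eqref{tv} equals $Me^{-k}\le M/n$, which tends to $0$. Finally, $b'=\log\frac{k+1}{k-1}\le3/k$, so $p\ge e^{-3}$. Thus \eqref{gap} is at least $c(n\log n)^{-\kappa/\nu}$.

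\paragraph{The parameters under (D2).}
Take
\[
k=\big\lceil\sqrt{(\log n)/b}\,\big\rceil,\qquad h^\nu=n^{-1-1/k},\qquad\lambda_-=nvf_0,\qquad\lambda_+=nvf_1.
\]
Then (D2) holds on the bumps that are present, and $b'=b$. Since $\lambda_+\le Cn^{-1/k}$, the bound \eqref{tv} is at most $(M/n)(C/k)^k$, which tends to $0$. The quantity \eqref{gap} is at least
\[
c\,e^{-kb}h^\kappa\ge c\,n^{-\kappa/\nu}\exp\big(-(1+\kappa/\nu)\sqrt{b\log n}\big).
\]
As $\kappa<\nu$, this exceeds $n^{-\kappa/\nu}e^{-2\sqrt{b\log n}}$ for large $n$. \qed

\end{document}
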